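# Convergence of Egocentric Modeling through Two Antiderivatives

Claude

*Autonomous unpublished manuscript*

**Abstract**—In the egocentric modeling scheme of Seah and Shamma, two defenders repeatedly optimize against a one-parameter model of each other and then revise the parameter from data. We give a short proof of their theorem that the idealized iterations converge almost surely. The assumptions are theirs: the policies are softmax smoothed, the parameter lies in $[0,1]$, and the observation errors are uniformly bounded with zero mean given the current parameter. The proof shows that the drift is Lipschitz with finitely many zeros, and then applies Taylor's inequality to antiderivatives of the drift and of its square. It uses no limiting differential equation, martingale convergence theorem, or crossing argument. An example shows that continuity of the drift alone would not suffice under this noise assumption.

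## I. INTRODUCTION

An agent that shares its environment with other agents can simplify its planning by summarizing them in a crude statistical model. If every agent does so, each revision of a model changes the behavior that the others are trying to describe. The basic question is whether models and behavior eventually agree.

Seah and Shamma [1] study this question for a version of the Roboflag drill [2] in which the model is a single probability, $\theta$. Their main result, [1, Theorem 4.1], is that an idealized sequence of revisions converges almost surely. Their argument passes through four continuity claims, three of them stated without proof, and invokes perturbation bounds for Markov chains [3] and Benaïm's theorem on limit sets of stochastic approximations [4].

The most elementary alternative known to us replaces [4] by the scalar argument that originates with Hill, Lane, and Sudderth [5]; see [6, Section 2.4] and [7, Theorem 1]. One proves that the accumulated noise converges, that intervals of nonzero drift are eventually avoided, and that intervals of zero drift are eventually not crossed. Continuity of the drift must still be established first. This route also needs noise that is centered, exactly or nearly, given the *entire past*, whereas [1] centers it only given the *current parameter*.

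The proof in this paper works with the assumption as stated in [1]. Let $f$ denote the drift, and take $F'=f$ and $G'=f^2$. Up to summable errors, the expected absolute increment of $G$ is at most a constant times the expected increment of $F$. The latter telescopes, so $G$ converges along the iterates. Since $G$ is strictly increasing, the iterates converge too. The properties of $f$ that this requires follow from one observation: the optimal costs are piecewise rational in $\theta$.

Several ingredients are borrowed. The estimate for $F$ is the usual descent estimate for stochastic gradient methods [8], [9]. Bottou [8] feeds it into a second function, the squared gradient norm, and concludes by martingale convergence. We have not seen the choice $G'=f^2$ in this setting, although it resembles Tartar's choice of entropy flux for scalar conservation laws [10]. Comparing finitely many policies through rational functions of a parameter is Blackwell's device [11]. None of these works is needed as a lemma.

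Section II recalls the model, and Section III the revision rule. Section IV states and proves the theorem. Section V offers some closing comments.

## II. DECENTRALIZED OPTIMIZATION

The setting of this section and the next is that of [1].

### A. Markov Model

Two defenders and two attackers occupy sites in $X=\{1,\dots,10\}$. The state is $s=(x_1,x_2,\alpha_A,\alpha_B)\in X^4$. Defender 1 counts as being on the left when $x_1\le x_2$, ties included.

At each stage, Defender $i$ attempts a move $u_i\in\{-1,0,1\}$ with $x_i+u_i\in X$. A step toward the other defender succeeds with probability $p$, and a step away succeeds with probability $q$, where $0<q<1/2<p<1$. A defender whose step fails, or who selects $u_i=0$, stays in place. An attacker that shares its site with a defender is intercepted and reappears at the next stage at a uniformly random site. Any other attacker stays in place. The random draws are independent.

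### B. Subjective Optimization

Defender $i$ plans with the reduced state $s_i=(x_i,\alpha_A,\alpha_B)$ and a belief $\theta\in[0,1]$ that Defender 1 is on the left. Defender 1 presumes that its right and left steps succeed with probabilities

$$\theta p+(1-\theta)q\quad\text{and}\quad\theta q+(1-\theta)p,$$

respectively. Defender 2 interchanges these. Each ignores interceptions by the other. Let $T_i(s_i,a,\theta)$ be the resulting vector of transition probabilities under move $a$.

The stage cost is $\min_{j\in\{A,B\}}c_{ij}(s_i,a,\theta)$, where $c_{ij}$ is the presumed expected distance from Defender $i$ to Attacker $j$ after the move. The modified cost of [1, (14)] multiplies $c_{ij}$ by $\theta$ or $1-\theta$, according to the state. In both cases, $T_i$ and $c_{ij}$ are polynomial in $\theta$.

For a discount factor $\rho\in(0,1)$, the optimal cost vector $J_i(\theta)$ is the solution of the Bellman equation

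$$J_i(s_i,\theta)=\min_a v_i^*(s_i,a,\theta),\tag{1}$$

$$v_i^*(s_i,a,\theta)=\min_j c_{ij}(s_i,a,\theta)+\rho\,T_i(s_i,a,\theta)^TJ_i(\theta).\tag{2}$$

We write $v^*(\theta)$ for the finite array of all the values (2).

## III. EVOLUTIONARY COOPERATION

Play is divided into rounds $n=0,1,\dots$. During round $n$, both defenders plan with the belief $\theta(n)$. They record the frequency, $\theta_{\rm obs}(n)$, with which Defender 1 is on the left, and then set

$$\theta(n+1)=\theta(n)+\gamma_n\big(\theta_{\rm obs}(n)-\theta(n)\big),\qquad\gamma_n=\frac1{n+1}.\tag{3}$$

As in [1], the beliefs are probabilities: $\theta(n)\in[0,1]$ throughout. By (3), this is automatic when $\theta(0)$ and the observations lie in $[0,1]$.

## IV. ANALYSIS OF CONVERGENCE

### A. Idealized Iterations and Main Result

The theorem of [1] concerns two idealizations of this scheme. The first smooths the policies. Fix a temperature $\tau>0$. Given any real array $v$ with the same indices as $v^*(\theta)$, let the defenders independently select admissible moves according to

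$$\Pr[u_i=a\mid s_i]=\frac{e^{-v_i(s_i,a)/\tau}}{\sum_{b}e^{-v_i(s_i,b)/\tau}}.\tag{4}$$

Let $P(v)$ be the transition matrix of the *actual* system of Section II-A under (4). Its entries are real analytic in $v$.

**Proposition 4.1:** *For every $v$, the matrix $P(v)$ has a unique stationary distribution. The stationary probability, $H(v)$, that $x_1\le x_2$ is positive and is real analytic in $v$.*

*Proof:* From any state, the following has positive probability: both defenders walk to site 10 and then together to site 1, and every intercepted attacker reappears at site 1. This leads to the state $o=(1,1,1,1)$ in between 9 and 18 stages.

Let $Q$ be $P(v)$ with column $o$ set to zero. All row sums of $Q^{18}$ are then less than one, so $(I-Q)^{-1}=\sum_{k\ge0} Q^k$ exists. A finite chain has a stationary distribution, and any such distribution $\pi$ satisfies

$$\pi^T(I-Q)=\pi(o)\,e_o^T,$$

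where $e_o$ is the unit vector at $o$. Hence $\pi(o)>0$, and $\pi^T$ is row $o$ of $(I-Q)^{-1}$ divided by its sum. This gives uniqueness and, by Cramer's rule, analyticity. Finally, $H(v)\ge\pi(o)>0$. $\square$

(Algorithm 4.1 of [1] also refers to a variant of the attacker dynamics in which only one defender intercepts. The same walk covers that reading.)

Define

$$\Pi(\theta)=H(v^*(\theta)).$$

The second idealization treats the observation as a noisy reading of this probability:

$$\theta_{\rm obs}(n)=\Pi(\theta(n))+\delta(n),\qquad E\{\delta(n)\mid\theta(n)\}=0,\tag{5}$$

where the $\delta(n)$ are uniformly bounded. Nothing else is assumed about their joint distribution.

**Algorithm 4.1** ([1]): Start from $\theta(0)\in[0,1]$. In round $n$:

1. Solve (1)–(2) with $\theta=\theta(n)$.
2. Play (4) with $v=v^*(\theta(n))$, and observe (5).
3. Update the belief by (3).

**Theorem 4.1** ([1]): *Consider Algorithm 4.1 with either stage cost, with beliefs in $[0,1]$, and with uniformly bounded errors satisfying (5). Almost surely, $\theta(n)$ converges to a limit $\theta^*$, and $\Pi(\theta^*)=\theta^*$.*

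The limit is allowed to depend on the sample path.

### B. Proof of Theorem 4.1

With the drift $f(\theta)=\Pi(\theta)-\theta$, the iterations read

$$\theta(n+1)=\theta(n)+\gamma_n\big(f(\theta(n))+\delta(n)\big).\tag{6}$$

The theorem is the combination of the next two claims.

**Claim 4.1:** *The drift $f$ is Lipschitz on $[0,1]$ and has finitely many zeros.*

*Proof:* Fix a defender and drop the index $i$. Let $\mu$ range over the finitely many rules that assign a move and an attacker to each reduced state. Write $T_\mu(\theta)$ and $c_\mu(\theta)$ for the corresponding stochastic matrix and cost vector.

For each $\theta$, equations (1)–(2) give $(I-\rho T_\mu)J\le c_\mu$ componentwise for every $\mu$, with equality for some $\mu$. The matrix $(I-\rho T_\mu)^{-1}=\sum_{k\ge0}\rho^kT_\mu^k$ is nonnegative. Therefore $J\le(I-\rho T_\mu)^{-1}c_\mu$, with equality for that same $\mu$, and

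$$v^*(s,a,\theta)=\min_{j,\mu}\Big\{c_j(s,a,\theta)+\rho\,T(s,a,\theta)^T\big(I-\rho T_\mu(\theta)\big)^{-1}c_\mu(\theta)\Big\}.$$

Each expression in braces is a rational function of $\theta$ with no pole in $[0,1]$.

Collect these functions over both defenders and all states and moves. Cut $[0,1]$ at the finitely many points where two distinct ones agree. On each resulting closed interval $K$ their order is fixed, so $v^*(\theta)=r(\theta)$ on $K$ for an array $r$ of these functions. Thus $f$ agrees on $K$ with

$$h(\theta)=H(r(\theta))-\theta.$$

By Proposition 4.1, $h$ is real analytic on *all* of $[0,1]$, endpoints included, and $h(0)>0$. So $h$ is Lipschitz and has finitely many zeros in $[0,1]$. Since finitely many closed intervals $K$ cover $[0,1]$, the same is true of $f$. $\square$

**Claim 4.2:** *Let $f$ be any Lipschitz function with finitely many zeros on a compact interval. Suppose that $\theta(n)$ stays in this interval and obeys (6), with $\delta(n)$ uniformly bounded and $E\{\delta(n)\mid\theta(n)\}=0$. Then $\theta(n)$ converges almost surely to a zero of $f$.*

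*Proof:* Take $F'=f$ and $G'=f^2$. Write $f_n=f(\theta(n))$, and let the constant $M$ bound $|f_n+\delta(n)|$. Both $f$ and $f^2$ are Lipschitz, so first order Taylor expansion gives, for a constant $C$,

$$F(\theta(n+1))-F(\theta(n))\ \ge\ \gamma_nf_n^2+\gamma_nf_n\delta(n)-C\gamma_n^2,\tag{7}$$

$$\big|G(\theta(n+1))-G(\theta(n))\big|\ \le\ M\gamma_nf_n^2+C\gamma_n^2.\tag{8}$$

Since $f_n$ is a function of $\theta(n)$, we have $E\{f_n\delta(n)\}=0$. Taking expectations in (7) and summing yields

$$E\Big\{\sum_n\gamma_nf_n^2\Big\}\le2\max|F|+C\sum_n\gamma_n^2<\infty.$$

Hence $\sum_n\gamma_nf_n^2<\infty$ almost surely. On this event, (8) shows that $G(\theta(n))$ converges. Because $f$ has finitely many zeros, $G$ is strictly increasing and has a continuous inverse. So $\theta(n)$ converges to some $\theta^*$. Finally, $f(\theta^*)=0$, since $\sum_n\gamma_nf_n^2<\infty$ while $\sum_n\gamma_n=\infty$. $\square$

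This completes the proof of Theorem 4.1.

### C. Continuity Alone Does Not Suffice

The following example is not part of the proof, and its drift does not come from the drill. It shows that, under (5), no argument can succeed using only that $\Pi$ maps $[0,1]$ continuously into itself.

Take $\Pi(\theta)=\theta$, so that $f=0$. Let $Z_0$ be uniform on the complex circle $|z|=1/8$, and set

$$Z_{n+1}=(1+\mathrm i\gamma_n)Z_n,\qquad\theta(n)=\tfrac12+\operatorname{Re}Z_n,\qquad\delta(n)=-\operatorname{Im}Z_n.$$

Then (6) holds. Each $Z_n$ has the same distribution as its conjugate, so $E\{\delta(n)\mid\theta(n)\}=0$. Since $\sum_n\gamma_n^2<2$,

$$1/64\le|Z_n|^2\le e^2/64<1/8,$$

which keeps both $\theta(n)$ and $\theta_{\rm obs}(n)=\theta(n)+\delta(n)$ in $[0,1]$.

However, the argument of $Z_n$ advances by the angles $\arctan\gamma_n$, which tend to zero and have infinite sum. On every sample path, therefore,

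$$\liminf_n\theta(n)\le3/8<5/8\le\limsup_n\theta(n).$$

The random start is inessential, since one may instead take $\theta(0)=1/2$ and $\delta(0)=\operatorname{Re}Z_1$.

## V. CONCLUDING REMARKS

The convergence theorem of [1] reduces to the piecewise rationality of the optimal costs and the two inequalities (7)–(8). The proof also covers the modified stage cost and shows that there are only finitely many consistent beliefs. It does not show that the consistent belief is unique, and, like the theorem in [1], it concerns only the idealized iterations.

Consistency between a simplified model and the behavior it induces also underlies empirical evidence equilibria [12] and Berk–Nash equilibria [13], which allow much richer models. The present argument does not settle convergence for several parameters, the problem raised at the end of [1]. A vector drift need not have a potential $F$, and convergence of a single continuous function $G$ would no longer force convergence of the parameter.
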